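\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\prj}{\mathrm{prj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Unconstrained convex minimization: accelerated rates\\ from the size of the subgradients alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated rates are usually derived from continuity of the gradient, either everywhere or along gradient steps. We show that unconstrained Euclidean problems need no such continuity. Let $f$ be convex with a minimizer within distance $D$ of the starting point, and suppose that $\|p\|\le M\|q\|+L\|x-u\|$ for all $p\in\partial f(x)$ and $q\in\partial f(u)$. This inequality compares only norms and allows kinks. It holds for some $M,L$ exactly when a sufficient-decrease step exists at every point, possibly in an unknown direction. Given $M$ and $L$, a method with fixed coefficients reaches accuracy $\epsilon\le LD^2$ with $O(\min\{M\sqrt{LD^2/\epsilon},\,LD^2/\epsilon\})$ subgradients. Under the restricted secant inequality with a known constant $\nu=L/\kappa$, the count for relative accuracy $\epsilon$ is $O(\min\{M\sqrt\kappa,\kappa\}\log\frac1\epsilon)$. Both bounds are optimal, up to absolute constants, among deterministic methods in high dimension. A local form of the inequality yields the nonsmooth, H\"older and $(L_0,L_1)$-smooth rates from one theorem. Constraints change the picture: if $\nabla f$ is Lipschitz only along gradient steps and is bounded on the feasible set, the optimal deterministic exponent of $1/\epsilon$ in high dimension rises from $1/2$ to $4/5$.
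\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{opt}
f^*:=\min_{x\in\RR^n}f(x),
\end{equation}
where $f:\RR^n\to\RR$ is convex and its solution set $\cX^*$ is nonempty. An oracle call at $x$ returns $f(x)$ and one subgradient. Norms are Euclidean unless stated otherwise, $x_0$ is the starting point, and $D\ge\dist(x_0,\cX^*)$.

If $\nabla f$ is $L$-Lipschitz, gradient descent reaches accuracy $\epsilon$ in $O(LD^2/\epsilon)$ calls and Nesterov's method \cite{N83} in $O(\sqrt{LD^2/\epsilon})$ calls. Zhang and Yin \cite{ZY} asked how much of the usual hypotheses these rates, and their linear counterparts, really use. They required $\nabla f$ to be Lipschitz only along gradient steps, and they replaced strong convexity by a restricted secant inequality. They also showed that this inequality is necessary for the distance to a unique solution to contract at every step. They gave no such limit on how far smoothness can be weakened.

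Other relaxations of smoothness are of two kinds. The first kind bounds the change of the gradient vector, or the error of the linear model. It includes H\"older and inexact smoothness \cite{NN,DGN,N15,ZG,JTZ}, directional smoothness \cite{MKWDG}, bounded local variation \cite{DG}, and $(L_0,L_1)$-smoothness \cite{ZHSJ,VRNSS}. These theories support acceleration, but they either exclude jumps of the gradient or charge for them at the nonsmooth rate. The second kind bounds $f$ only relative to $\cX^*$. Goujaud, Taylor and Dieuleveut \cite{GTD} assume $f(x)-f^*\le\frac L2\dist(x,\cX^*)^2$. This allows large jumps, but they prove that $LD^2/\epsilon$ is then the optimal complexity. We ask what separates the two kinds, that is, which property of $f$ produces acceleration.

\subsection{Contributions}

We show that it is enough for the \emph{norm} of the subgradient to be Lipschitz \emph{up to a constant factor} $M$. Its direction may jump, and $-p$ need not be a descent direction. The condition follows from that of \cite{ZY}. It is also necessary for any update rule to decrease $f$ by a multiple of $\|p\|^2$ with a step of length $O(\|p\|)$ (Theorem \ref{thm:char}).

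Given the constants of the class, we attain the accelerated sublinear and linear rates at the cost of one factor $M$ (Theorems \ref{thm:acc} and \ref{thm:lin}). No deterministic method does better in high dimension (Theorem \ref{thm:low}). As $M$ grows, the complexity passes from Nesterov's bound to that of \cite{GTD}. To our knowledge, accelerated linear convergence with constants independent of the dimension and of the number of smooth pieces was not known for this class of nondifferentiable black-box functions.

Theorem \ref{thm:loc} needs the comparison of norms only between points at distance at most $r$. Its bound is optimal up to logarithms when $M\ge2$ and $D/r$ exceeds $M$ by a logarithmic factor. Finally, Theorem \ref{thm:con} shows that the rate of \cite{ZY} does not survive constraints, and it finds the exponent that replaces it.

Several tools come from earlier work. The Moreau envelope was used as a potential for the subgradient method by Davis and Drusvyatskiy \cite{DD}. Our three-sequence iteration follows the pattern of \cite{N83,T}, with a damping like that used for relative stochastic noise in \cite{VBS}. The lower bounds use resisting oracles \cite{NY} and local smoothing \cite{GN}.

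\subsection{Outline of the paper}

Section \ref{sc:cond} introduces the conditions, two basic lemmas and examples. Section \ref{sc:main} proves the upper and lower complexity bounds. Section \ref{sc:con} treats constraints, and Section \ref{sc:end} concludes. The Appendix fixes the parameters of the hard instances.

\section{Weakened conditions}\label{sc:cond}

\begin{definition}[Coarsely Lipschitz slope -- CLS$(M,L)$]
Let $M\ge1$ and $L>0$. A convex function $f$ is CLS$(M,L)$ if
\begin{equation}\label{cls}
\|p\|\le M\|q\|+L\|x-u\|,\qquad\forall x,u\in\RR^n,\ p\in\partial f(x),\ q\in\partial f(u).
\end{equation}
\end{definition}

\begin{definition}[Harnack inequality for the slope -- HI$(M,G,r)$]
Let $M\ge1$, $G\ge0$ and $r>0$. A convex function $f$ is HI$(M,G,r)$ if
\[
\|p\|\le M\|q\|+G\qquad\text{whenever }\|x-u\|\le r,\ p\in\partial f(x),\ q\in\partial f(u).
\]
\end{definition}

Thus CLS$(M,L)$ says that HI$(M,Lr,r)$ holds for every $r$. An $L$-Lipschitz gradient gives CLS$(1,L)$. We also use the two conditions of \cite{ZY}, stating the second for subgradients.

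\begin{definition}[RLG$(R)$ and RSI$(\nu)$ of \cite{ZY}]
A differentiable $f$ is RLG$(R)$ if, for each $x$, the map $\nabla f$ is $R$-Lipschitz on the segment from $x$ to $x-\frac1R\nabla f(x)$. A convex $f$ is RSI$(\nu)$ if $\ip{p}{x-x_\prj}\ge\nu\|x-x_\prj\|^2$ for all $x$ and $p\in\partial f(x)$, where $x_\prj$ is the projection of $x$ onto $\cX^*$.
\end{definition}

Integrating RSI$(\nu)$ from $x_\prj$ to $x$, as in \cite[Lemma 3]{ZY}, gives
\begin{equation}\label{qg}
f(x)-f^*\ge\tfrac\nu2\|x-x_\prj\|^2.
\end{equation}

\subsection{Properties}

For $t>0$, write the Moreau envelope and the proximal point of $f$ as
\[
f_t(w)=\min_u\Big\{f(u)+\frac{\|u-w\|^2}{2t}\Big\}=f(\hat w)+\frac{\|\hat w-w\|^2}{2t}.
\]
The function $f_t$ is convex, $f^*\le f_t\le f$, and $(w-\hat w)/t\in\partial f(\hat w)$. For $w\in\cX^*$ we have $\hat w=w$. Our methods never compute $f_t$ or $\hat w$. The first lemma shows that every cutting plane passes below $f_t(w)$ at $\hat w$ by a margin that grows with its slope.

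\begin{lemma}\label{lem:margin}
For every $x$ and $p\in\partial f(x)$, the inequality
\begin{equation}\label{margin}
f_t(w)\ge f(x)+\ip{p}{\hat w-x}+\sigma,\qquad\forall w\in\RR^n,
\end{equation}
holds in each of the following cases.

1) $f$ is CLS$(M,L)$, $t=M^2/L$, and $\sigma=\|p\|^2/(4L)$.

2) $f$ is HI$(M,G,r)$, $t=M^2\rho/\gamma$ with $0<\rho\le r$, $\gamma\ge G$, $\gamma>0$, and $\sigma=\max\{0,\rho\|p\|-\frac32\rho\gamma\}$.
\end{lemma}

\begin{proof}
Convexity gives \eqref{margin} with $\sigma=0$, so assume $p\ne0$. Let $q=(w-\hat w)/t$, so that $f_t(w)=f(\hat w)+\frac t2\|q\|^2$. For $\rho>0$ put $v=\rho p/\|p\|$. Then
\begin{equation}\label{two}
f(x)+\ip{p}{\hat w-x}+\rho\|p\|\le f(\hat w+v),\qquad M\rho\|q\|\le\frac t2\|q\|^2+\frac{M^2\rho^2}{2t}.
\end{equation}
In case 1), integrating \eqref{cls} from $\hat w$ to $\hat w+v$ gives
\[
f(\hat w+v)\le f(\hat w)+M\rho\|q\|+\tfrac L2\rho^2\le f_t(w)+L\rho^2 .
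\]
Take $\rho=\|p\|/(2L)$ and use \eqref{two}. In case 2), the same integration gives $f(\hat w+v)\le f(\hat w)+\rho(M\|q\|+G)\le f_t(w)+\frac32\rho\gamma$, and \eqref{two} applies again.
\end{proof}

Inequality \eqref{margin} involves the unknown point $\hat w$ in place of $w$. The step in the next lemma is chosen to cancel this discrepancy exactly.

\begin{lemma}\label{lem:step}
Let $a\in[0,1]$, $\lambda\in(0,1)$, $x=(1-a)y+az$ and $p\in\partial f(x)$, and suppose that \eqref{margin} holds. Put
\begin{equation}\label{step}
y^+=(1-\lambda)y+\lambda x-sp,\qquad s=\frac{\lambda(1-a)t}{1-\lambda}.
\end{equation}
Then, for every $x^*\in\cX^*$,
\begin{equation}\label{key}
f_t(y^+)-f^*\le(1-\lambda a)(f_t(y)-f^*)+\lambda a\ip{p}{z-x^*}-\lambda\sigma+\frac{\lambda^2t\|p\|^2}{2(1-\lambda)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $e=y-\hat y$. Use the point $(1-\lambda)\hat y+\lambda x$ in the minimum that defines $f_t(y^+)$. Since $f$ is convex and $(1-\lambda)^2\le1-\lambda$,
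\begin{align*}
f_t(y^+)&\le(1-\lambda)f(\hat y)+\lambda f(x)+\frac{\|(1-\lambda)e-sp\|^2}{2t}\\
&\le(1-\lambda)f_t(y)+\lambda f(x)-\lambda(1-a)\ip pe+\frac{s^2\|p\|^2}{2t}.
\end{align*}
Next add $1-a$ times \eqref{margin} at $w=y$ and $a$ times \eqref{margin} at $w=x^*$. Because $x-(1-a)\hat y-ax^*=(1-a)e+a(z-x^*)$, the sum reads
\[
f(x)\le(1-a)f_t(y)+af^*+(1-a)\ip pe+a\ip p{z-x^*}-\sigma.
\]
Substitute this into the previous bound. The terms in $\ip pe$ cancel, and \eqref{key} follows.
\end{proof}

\subsection{Examples of CLS functions}

We first identify the class. Say that $f$ \emph{admits sufficient decrease} with constants $(M,L)$ if, for every $x$ and $p\in\partial f(x)$, some point $y$ satisfies
\[
f(y)\le f(x)-\frac{\|p\|^2}{2L},\qquad\|y-x\|\le\frac{M\|p\|}{L}.
\]
Nothing is assumed about how to find $y$.

\begin{theorem}[Necessity and sufficiency]\label{thm:char}
Let $f$ be convex and $M\ge1$. If $f$ admits sufficient decrease with constants $(M,L)$, then it is CLS$(2M,4L)$. If $f$ is CLS$(M,L)$, then it admits sufficient decrease with constants $(2M^2,2ML)$.
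\end{theorem}

\begin{proof}
For the first claim, let $q\in\partial f(u)$. We may assume $\|q\|<\|p\|$. The subgradient inequalities at $u$ and at $x$ give
\[
-\frac{\|p\|^2}{2L}\ge f(y)-f(x)\ge\ip{p-q}{u-x}+\ip q{y-x}\ge-2\|p\|\|x-u\|-\frac ML\|p\|\|q\|.
\]
Divide by $\|p\|/(2L)$.

For the second claim, let $y=\hat x$ with $t=M/L$, and let $q=(x-y)/t\in\partial f(y)$. Then \eqref{cls} gives $\|p\|\le2M\|q\|$, and monotonicity of $\partial f$ gives $\|q\|\le\|p\|$. Hence $f(x)-f(y)\ge t\|q\|^2\ge\|p\|^2/(4ML)$ and $\|x-y\|\le M\|p\|/L$.
\end{proof}

\begin{example}[Restricted Lipschitz gradients]
If $f$ is convex and RLG$(R)$, the point $y=x-\frac1R\nabla f(x)$ gives sufficient decrease with constants $(1,R)$, by \cite[Lemma 1]{ZY}. So $f$ is CLS$(2,4R)$.
\end{example}

\begin{example}[Nonsmooth perturbations]
Let $f_0$ be convex with an $L$-Lipschitz gradient. Let $\psi$ be convex, with $\|s\|\le\eta\|\nabla f_0(x)\|$ for all $s\in\partial\psi(x)$, where $\eta<1$. By the triangle inequality, $f_0+\psi$ is CLS$(\frac{1+\eta}{1-\eta},(1+\eta)L)$.
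\end{example}

\begin{lemma}[Composition with norms]\label{lem:comp}
Let $F:\RR^B\to\RR$ be convex, differentiable, and even in each coordinate. Let $\Pi_1,\dots,\Pi_B$ be the projections onto mutually orthogonal subspaces of $\RR^n$. Equip the $b$th subspace with a norm such that $\|v\|/M\le|v|_b\le\|v\|$. Fix $c\in\RR^n$ and put $\varphi_b(x)=|\Pi_b(x-c)|_b$. Then $\varphi$ is nonexpansive, $f=F\circ\varphi$ is convex, and
\begin{equation}\label{comp}
\|\nabla F(\varphi(x))\|/M\le\|p\|\le\|\nabla F(\varphi(x))\|,\qquad\forall p\in\partial f(x).
\end{equation}
In particular, if $\nabla F$ is $L$-Lipschitz, then $f$ is CLS$(M,L)$.
\end{lemma}

\begin{proof}
Since $|\varphi_b(x)-\varphi_b(u)|\le\|\Pi_b(x-u)\|$, the map $\varphi$ is nonexpansive. By evenness and convexity, $\partial_bF\ge0$ on $\RR^B_+$, and $\partial_bF=0$ where the $b$th coordinate vanishes. Hence $f$ is convex, and its subgradients are the sums $\sum_b\partial_bF(\varphi(x))s_b$ with $s_b\in\partial\varphi_b(x)$. The $s_b$ are mutually orthogonal and have norm at most $1$. If $\varphi_b(x)>0$, then $\ip{s_b}{\Pi_b(x-c)}=\varphi_b(x)$ forces $\|s_b\|\ge1/M$. This proves \eqref{comp}, from which the last claim follows.
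\end{proof}

\begin{example}[Many kinks, poor conditioning]\label{ex:kink}
Split $x$ into $B$ blocks $x_b\in\RR^m$, where $m\ge2$, and let $f(x)=\frac12\sum_bw_b\|x_b\|_\infty^2$ with weights ranging over $[w,1]$. Apply any unknown rotation and shift. Then $f$ is CLS$(\sqrt m,1)$ and RSI$(w/m)$, and it has $m^B$ quadratic pieces. On a ridge, $-p$ can fail to be a descent direction. At objective gap $\Delta$ the subgradient has jumps of order $\sqrt\Delta$, so bounds that charge for jumps at the nonsmooth rate give $O(m/w)$ calls to halve the gap. Theorem \ref{thm:lin} gives $O(m/\sqrt w)$.
\end{example}

\section{Main results}\label{sc:main}

Table \ref{tab} summarizes the bounds for CLS functions, with $\kappa=L/\nu$. In its second row, $\epsilon$ is relative to the initial gap.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}\hline
function class & ordinary method & accelerated method and lower bound\\
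& (Theorem \ref{thm:gd}) & (Theorems \ref{thm:acc}, \ref{thm:lin} and \ref{thm:low})\\\hline
&&\\[-8pt]
CLS$(M,L)$ & $O\big(\frac{LD^2}\epsilon\big)$ & $\Theta\Big(\min\Big\{M\sqrt{\frac{LD^2}\epsilon},\frac{LD^2}\epsilon\Big\}\Big)$\\[8pt]
CLS$(M,L)$ and RSI$(\nu)$ & $O\big(\kappa\log\frac1\epsilon\big)$ & $\Theta\big(\min\{M\sqrt\kappa,\kappa\}\log\frac1\epsilon\big)$\\[4pt]\hline
\end{tabular}
\caption{Oracle calls for accuracy $\epsilon$. The lower bounds are for deterministic methods in high dimension.}\label{tab}
\end{table}

\subsection{Ordinary gradient descent}

\begin{algorithm}[ht]
\caption{Subgradient method with averaging}\label{alg:gd}
\begin{tabbing}
\textbf{Input:} $u^{(0)}$, $L$, $N$.\\
1: \textbf{for} $j=0,\dots,N-1$: \ $u^{(j+1)}=u^{(j)}-\frac1{2L}p^{(j)}$, where $p^{(j)}\in\partial f(u^{(j)})$;\\
2: \textbf{return} $\bar u=\frac1N\sum_{j<N}u^{(j)}$.
\end{tabbing}\vspace{-10pt}
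\end{algorithm}

\begin{theorem}\label{thm:gd}
Let $f$ be CLS$(M,L)$ and $t=M^2/L$. For every $w\in\RR^n$, Algorithm \ref{alg:gd} satisfies
\[
f(\bar u)\le f_t(w)+\frac LN\|u^{(0)}-\hat w\|^2.
\]
\end{theorem}

\begin{proof}
By part 1) of Lemma \ref{lem:margin},
\[
f(u^{(j)})-f_t(w)\le\ip{p^{(j)}}{u^{(j)}-\hat w}-\frac{\|p^{(j)}\|^2}{4L}=L\big(\|u^{(j)}-\hat w\|^2-\|u^{(j+1)}-\hat w\|^2\big).
\]
Sum over $j$ and use convexity.
\end{proof}

Taking $u^{(0)}=x_0$ and $w\in\cX^*$ gives the rate $LD^2/N$, known from \cite{GTD}. Under RSI$(\nu)$, restarting every $\lceil4\kappa\rceil$ steps halves the gap, by \eqref{qg}. Below we take $w=u^{(0)}$, which turns a small value of $f_t$ into a small value of $f$.

\subsection{Accelerated gradient descent}

\begin{algorithm}[ht]
\caption{Accelerated subgradient method}\label{alg:acc}
\begin{tabbing}
\textbf{Input:} $x_0$, $M$, $L$, $N$. Set $y^{(0)}=z^{(0)}=x_0$ and $\lambda=1/(6M^2)$.\\
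1: \textbf{for} $k=0,\dots,N-1$ \textbf{do}\\
2: \quad $a_k=12M^2/(k+12M^2)$;\\
3: \quad $x^{(k)}=(1-a_k)y^{(k)}+a_kz^{(k)}$, and obtain $p^{(k)}\in\partial f(x^{(k)})$;\\
4: \quad $y^{(k+1)}=(1-\lambda)y^{(k)}+\lambda x^{(k)}-\frac{1-a_k}{6L(1-\lambda)}p^{(k)}$;\\
5: \quad $z^{(k+1)}=z^{(k)}-\frac1{4La_k}p^{(k)}$;\\
6: \textbf{end for}\\
7: \textbf{return} the output $\bar x$ of $N$ steps of Algorithm \ref{alg:gd} started at $y^{(N)}$.
\end{tabbing}\vspace{-10pt}
\end{algorithm}

The method makes $2N$ calls. It uses neither $D$ nor function values.

\begin{theorem}[Sublinear convergence]\label{thm:acc}
If $f$ is CLS$(M,L)$, then Algorithm \ref{alg:acc} satisfies
\begin{equation}\label{rate}
f(\bar x)-f^*\le\frac{120M^2LD^2}{N(N+11M^2)}\le LD^2\min\Big\{\frac{120M^2}{N^2},\frac{11}N\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $t=M^2/L$ and let $x^*$ be the projection of $x_0$ onto $\cX^*$. Put $E_k=f_t(y^{(k)})-f^*\ge0$ and $Z_k=\|z^{(k)}-x^*\|^2$. Line 4 is the step \eqref{step}. Since $\lambda t=1/(6L)$ and $\lambda\le1/6$,
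\[
\frac{\lambda^2t}{2(1-\lambda)^2}\le\frac{36\lambda}{12\cdot25L}\le\frac\lambda{8L}.
\]
Lemmas \ref{lem:margin} and \ref{lem:step}, followed by line 5, therefore give
\begin{align*}
E_{k+1}&\le(1-\lambda a_k)E_k+\lambda a_k\ip{p^{(k)}}{z^{(k)}-x^*}-\frac\lambda{8L}\|p^{(k)}\|^2\\
&=(1-\lambda a_k)E_k+2L\lambda a_k^2(Z_k-Z_{k+1}).
\end{align*}
Write $T=12M^2$. Then $\lambda a_k=2/(k+T)$ and $2L\lambda a_k^2=4LT/(k+T)^2$. Multiplying by $(k+T)^2$ and using $(k+T)(k+T-2)\le(k+T-1)^2$, we obtain
\[
(k+T)^2E_{k+1}+4LTZ_{k+1}\le(k+T-1)^2E_k+4LTZ_k.
\]
Initially $E_0\le D^2/(2t)$ and $Z_0\le D^2$. Hence
\[
(N+11M^2)^2E_N\le(N+T-1)^2E_N\le\frac{T^2LD^2}{2M^2}+4LTD^2=120M^2LD^2.
\]
Finally, apply Theorem \ref{thm:gd} with $w=y^{(N)}$. As $\|w-\hat w\|^2\le2tE_N$, it gives $f(\bar x)-f^*\le(1+2M^2/N)E_N$. This implies \eqref{rate}.
\end{proof}

\begin{theorem}[Linear convergence]\label{thm:lin}
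Let $f$ be CLS$(M,L)$ and RSI$(\nu)$. Run Algorithm \ref{alg:acc} with $N=\lceil\min\{22M\sqrt\kappa,44\kappa\}\rceil$, and restart it repeatedly from its output. Then each run at least halves the objective gap.
\end{theorem}

\begin{proof}
If a run starts with gap $\Delta$, then \eqref{qg} allows $D^2=2\Delta/\nu$ in \eqref{rate}. The choice of $N$ gives $N(N+11M^2)\ge484\kappa M^2$, so the new gap is at most $240\Delta/484$.
\end{proof}

\subsection{Acceleration under the local condition}

Under HI$(M,G,r)$ the margin in \eqref{margin} is only linear in $\|p\|$. We therefore give less weight to iterations with large subgradients. Algorithm \ref{alg:loc} halves a known bound $\Delta$ on the gap. It uses the parameters
\begin{gather*}
\gamma=\max\Big\{G,\Delta\Big(\frac{M^2}{rD^2}\Big)^{1/3}\Big\},\quad\rho=\min\Big\{r,\frac\Delta{6\gamma}\Big\},\quad\delta=\rho\gamma,\quad t=\frac{M^2\rho}\gamma,\\
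a=\frac{6\delta}\Delta,\quad\lambda=\frac1{40M^2},\quad\eta=\frac{\Delta}{216\gamma^2},\quad N=\Big\lceil\frac{160M^2\Delta}\delta+\frac{2592\gamma^2D^2}{\Delta^2}\Big\rceil.
\end{gather*}
It stops at once if it meets a zero subgradient.

\begin{algorithm}[ht]
\caption{One phase of the clipped method}\label{alg:loc}
\begin{tabbing}
\textbf{Input:} $y^{(0)}$ with $f(y^{(0)})-f^*\le\Delta$. Set $z^{(0)}=x_0$.\\
1: \textbf{for} $k=0,\dots,N-1$ \textbf{do}\\
2: \quad $x^{(k)}=(1-a)y^{(k)}+az^{(k)}$; obtain $p^{(k)}\in\partial f(x^{(k)})$; $\theta_k=\min\{1,3\gamma/\|p^{(k)}\|\}$;\\
3: \quad compute $y^{(k+1)}$ by \eqref{step} with $\lambda\theta_k$ in place of $\lambda$; \ $z^{(k+1)}=z^{(k)}-\eta\theta_kp^{(k)}$;\\
4: \textbf{end for}\\
5: let $\bar y$ be the average of those $y^{(k)}$, $k<N$, with $\theta_k=1$;\\
6: from $\bar y$, make $\lfloor M^2\Delta/(4\delta)\rfloor+1$ calls, moving by $u\leftarrow u-\rho p/\|p\|$ with $p\in\partial f(u)$;\\
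7: \textbf{return} the best point queried in line 6.
\end{tabbing}\vspace{-10pt}
\end{algorithm}

\begin{theorem}\label{thm:loc}
If $f$ is HI$(M,G,r)$, then Algorithm \ref{alg:loc} returns a point with gap at most $\Delta/2$ after
\begin{equation}\label{phase}
O\big(M^2+(M^2D/r)^{2/3}+G^2D^2/\Delta^2\big)
\end{equation}
calls. Hence, given $M,G,r,D$ and a bound $\Delta_0\ge2\epsilon$ on $f(x_0)-f^*$, accuracy $\epsilon$ is reached in
\begin{equation}\label{total}
O\Big(\big(M^2+(M^2D/r)^{2/3}\big)\log\frac{\Delta_0}\epsilon+\frac{G^2D^2}{\epsilon^2}\Big)\quad\text{calls}.
\end{equation}
\end{theorem}

\begin{proof}
Define $x^*$, $E_k$ and $Z_k$ as in the proof of Theorem \ref{thm:acc}, with the present $t$. Note that $a\le1$, $E_0\le\Delta$ and $Z_0\le D^2$. Apply Lemma \ref{lem:step} with weight $\lambda\theta_k$ and with the margin $\sigma_k$ from part 2) of Lemma \ref{lem:margin}. We bound the terms of \eqref{key} in turn, using $\theta_k\|p^{(k)}\|\le3\gamma$.

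The last term is at most $9\lambda^2M^2\delta/(2(1-\lambda)^2)\le\lambda\delta/8$. The inner product satisfies
\[
\lambda a\theta_k\ip{p^{(k)}}{z^{(k)}-x^*}\le\frac{\lambda a}{2\eta}(Z_k-Z_{k+1})+\frac92\lambda a\eta\gamma^2=\lambda\frac{648\delta\gamma^2}{\Delta^2}(Z_k-Z_{k+1})+\frac{\lambda\delta}8.
\]
If $\theta_k<1$, then $\|p^{(k)}\|>3\gamma$, so $\theta_k\sigma_k\ge\frac12\theta_k\rho\|p^{(k)}\|=\frac32\delta$.

Let $N'$ be the number of iterations with $\theta_k<1$. Summing \eqref{key}, dividing by $\lambda$ and using $E_k\ge0$, we get
\[
a\sum_{k:\,\theta_k=1}E_k+\frac32\delta N'\le40M^2\Delta+\frac{648\delta\gamma^2D^2}{\Delta^2}+\frac{N\delta}4\le\frac{N\delta}2.
\]
Thus $N'\le N/3$. By convexity of $f_t$, it follows that $f_t(\bar y)-f^*\le3\delta/(4a)=\Delta/8$.

Let $w$ be the proximal point of $\bar y$, so that $\|\bar y-w\|^2\le t\Delta/4$. Suppose that a point $u$ in line 6 has $f(u)>f_t(\bar y)+\frac32\delta$. Then \eqref{margin} gives $\ip p{u-w}>\rho\|p\|$, and the step reduces $\|u-w\|^2$ by more than $\rho^2$. This can happen at most $t\Delta/(4\rho^2)=M^2\Delta/(4\delta)$ times in a row. Some queried point therefore has gap at most $\Delta/8+\frac32\delta<\Delta/2$.

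The number of calls is $O(N)$. Since $\Delta/\delta=\max\{6,\Delta/(r\gamma)\}$, the choice of $\gamma$ gives \eqref{phase}. Summing over $\Delta=\Delta_0,\Delta_0/2,\dots$ gives \eqref{total}.
\end{proof}

The radius $r$ may change between phases, and this yields several rates at once.

\begin{corollary}\label{cor}
Let $D$, $\Delta_0\ge2\epsilon$ and the constants below be known, and let $p\in\partial f(x)$, $q\in\partial f(u)$ be arbitrary.

1) If $\|p\|\le M\|q\|+H\|x-u\|^\alpha$ with $\alpha\in[0,1]$, then accuracy $\epsilon$ costs
\[
O\big((M^{2\alpha}HD^{1+\alpha}/\epsilon)^{2/(1+3\alpha)}+M^2\log(\Delta_0/\epsilon)\big)\quad\text{calls}.
\]

2) If $\|p\|\le2\|q\|+L_0\|x-u\|$ whenever $\|x-u\|\le1/L_1$, then accuracy $\epsilon$ costs
\[
O\big(\sqrt{L_0D^2/\epsilon}+(1+(L_1D)^{2/3})\log(\Delta_0/\epsilon)\big)\quad\text{calls}.
\]
\end{corollary}

\begin{proof}
For 1), take $G=Hr^\alpha$ and choose $r$ in each phase to equate the last two terms of \eqref{phase}. Both then equal $(M^{2\alpha}HD^{1+\alpha}/\Delta)^{2/(1+3\alpha)}$, and these values form a geometric series. For 2), use the smaller of $1/L_1$ and the radius just chosen for $M=2$, $H=L_0$, $\alpha=1$.
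\end{proof}

Part 1) contains the optimal nonsmooth and H\"older rates \cite{NY,NN}. Part 2) contains the $(L_0,L_1)$-smooth rate of \cite{VRNSS}, here without differentiability or line search. The exponent $2/3$ is the one found in \cite{CJJ} for methods that can minimize $f$ over balls of radius $r$.

\subsection{Lower bounds}

The hard functions are of the type in Lemma \ref{lem:comp}. A smooth function $F$ reveals its arguments one at a time, and each argument is a maximum norm that takes $m$ calls to reduce.

Fix integers $K\ge4$ and $m,N\ge1$. Put $B=\lfloor N/m\rfloor+1$ and $c_b=(1-2/K)^{(b-1)/2}$. Let $\omega$ be a concave $C^1$ bijection of $[0,\infty)$ with $\omega'>0$ and
\begin{equation}\label{hyp}
\omega(Kc_b)\le\frac{c_b}{3K},\qquad b=1,\dots,B.
\end{equation}
On $\RR^B$ define
\begin{gather*}
Q_i(\psi)=\frac12\sum_{b<i}\psi_b^2+\frac K2\psi_i^2,\qquad P_j=\max_{i\le j}Q_i,\qquad\Omega(d)=\int_0^{\|d\|}\omega^{-1}(s)\,ds,\\
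F_j(\varphi)=\min_\psi\{P_j(\psi)+\Omega(\varphi-\psi)\},\qquad F=F_B.
\end{gather*}
Each $F_j$ is convex, differentiable, and even in each coordinate, and it depends only on $\varphi_1,\dots,\varphi_j$. If $\psi$ attains the minimum and $g=\nabla F_j(\varphi)$, then
\begin{equation}\label{kkt}
g\in\partial P_j(\psi),\qquad\varphi-\psi=V(g):=\omega(\|g\|)\,g/\|g\|,\qquad V(0):=0.
\end{equation}
The Jacobian of $V$ at a point of norm $s>0$ is symmetric, with eigenvalues $\omega'(s)$ and $\omega(s)/s\ge\omega'(s)$. So for $g=\nabla F(\varphi)$ and $g'=\nabla F(\varphi')$ with $\|g'\|\le\|g\|$, monotonicity of $\partial P_B$ gives
\[
\ip{\varphi-\varphi'}{g-g'}\ge\ip{V(g)-V(g')}{g-g'}\ge\omega'(\|g\|)\|g-g'\|^2 .
\]
Consequently,
\begin{equation}\label{Freg}
\|g-g'\|\le\|\varphi-\varphi'\|/\omega'(\|g\|).
\end{equation}

Given orthonormal $v_1,\dots,v_{mB}\in\RR^n$, split into $B$ consecutive blocks of size $m$, set
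\begin{equation}\label{hard}
f(x)=F(\varphi(x)),\qquad\varphi_b(x)=\max_{i\in\text{block }b}|\ip{v_i}x-c_b|.
\end{equation}
Lemma \ref{lem:comp} applies with $M=\sqrt m$. The oracle returns the subgradient that uses the first maximizing index in each block.

\begin{lemma}\label{lem:hard}
Let $n\ge2N+m+1$ and $x_0=0$. For every deterministic method making $N$ calls, there are $v_1,\dots,v_{mB}$ such that $f^*=0$, $\dist(0,\cX^*)^2\le Km/2$, $f(0)\le K/2$, and the output $\bar x$ satisfies
\[
f(\bar x)\ge0.4\,K\exp\big(-4N/(Km)\big).
\]
\end{lemma}

\begin{proof}
The minimizers are the points with $\varphi(x)=0$, and $m\sum_bc_b^2\le Km/2$. We will use the identity
\begin{equation}\label{diff}
2(Q_{i+1}-Q_i)(\psi)=K\psi_{i+1}^2-(K-1)\psi_i^2 .
\end{equation}
Its right side is negative when $\psi_i=c_i$ and $\psi_{i+1}=c_{i+1}$. In particular $f(0)\le P_B(c)=Q_1(c)=K/2$.

Suppose that $\varphi_j\ge c_j$ and that $\varphi_b=c_b$ for all $b>j$. We claim that $F$ and $F_j$ have the same value and gradient at $\varphi$, and that this value is at least $0.4Kc_j^2$.

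Take $\psi$ and $g$ as in \eqref{kkt}. For $b>j$ we have $g_b=0$, so $\psi_b=c_b$. Also $g_j=\vartheta K\psi_j$ for some $\vartheta\in[0,1]$. Hence $\varphi_j$ is a positive multiple of $\psi_j$, and $\psi_j>0$. Since $\omega(s)/s$ is nonincreasing,
\[
\varphi_j-\psi_j=V(g)_j\le\omega(g_j)\le\omega(K\psi_j).
\]
Either $\psi_j\ge c_j$, or \eqref{hyp} bounds the right side by $c_j/(3K)$. In both cases $\psi_j\ge(1-\frac1{3K})c_j$. Therefore $(K-1)\psi_j^2\ge(K-2)c_j^2$, and \eqref{diff} gives $Q_j(\psi)\ge Q_{j+1}(\psi)\ge\dots\ge Q_B(\psi)$. Thus $P_B(\psi)=P_j(\psi)$ and $F(\varphi)\le F_j(\varphi)$. Since $F\ge F_j$ everywhere, the values and the gradients agree at $\varphi$. Moreover $F_j(\varphi)\ge\frac K2\psi_j^2\ge\frac K2(\frac{11}{12})^2c_j^2\ge0.4Kc_j^2$. This proves the claim.

Now run the method, treating its output as query number $N+1$. On receiving query $\ell$, choose $v_\ell$ orthogonal to the first $\ell$ queries and to $v_1,\dots,v_{\ell-1}$. Choose any remaining $v_i$ orthogonal to all queries. This is possible because $mB\le N+m$.

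If index $\ell$ lies in block $j$, then at query $\ell$ we have $\varphi_j\ge c_j$ and $\varphi_b=c_b$ for $b>j$. The first maximizing index in block $j$ is at most $\ell$. By the claim, the answer depends only on $v_1,\dots,v_\ell$, so the construction is consistent. Index $N+1$ lies in block $B$. Hence $f(\bar x)\ge0.4Kc_B^2$, and $c_B^2\ge e^{-4(B-1)/K}\ge e^{-4N/(Km)}$ because $K\ge4$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:low}
Consider any deterministic method that makes $N\ge1$ calls in dimension $n\ge2N+M^2+1$ and outputs $\bar x$. In each case below there are a convex function and a subgradient oracle with the stated properties.

1) For $M\ge1$ and $L,D>0$: $f$ is CLS$(M,L)$, $\dist(x_0,\cX^*)\le D$, and
\[
f(\bar x)-f^*\ge\frac{LD^2}{1400}\min\Big\{\frac{M^2}{N^2},\frac1N\Big\}.
\]

2) For $M\ge1$ and $\kappa=L/\nu\ge192$: $f$ is CLS$(M,L)$ and RSI$(\nu)$, $x_0\notin\cX^*$, and
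\[
f(\bar x)-f^*\ge0.8\,(f(x_0)-f^*)\exp\Big(-\frac{350N}{\min\{M\sqrt\kappa,\kappa\}}\Big).
\]

3) For $M\ge2$ and $G,r,\epsilon>0$, put $\Lambda=\log(e+\epsilon/(Gr))$. Suppose that $D\ge32M\Lambda r$ and $N\le\frac1{128}\big(\frac{M^2D}{\Lambda r}\big)^{2/3}$. Then $f$ is HI$(M,G,r)$, $\dist(x_0,\cX^*)\le D$, $f(x_0)-f^*\le4\epsilon$, and $f(\bar x)-f^*>\epsilon$.
\end{theorem}

\begin{proof}
For 1) and 2), take $\omega(s)=s/(3K^2)$, which satisfies \eqref{hyp}. By \eqref{Freg} and Lemma \ref{lem:comp}, the function \eqref{hard} is CLS$(\sqrt m,3K^2)$. Since $P_B(\psi)\ge\frac12\|\psi\|^2$, we have
\[
f(x)\ge\tfrac14\|\varphi(x)\|^2\ge\frac{\dist(x,\cX^*)^2}{4m}.
\]
By convexity, $f$ is RSI$(\frac1{4m})$.

For 3), take $\omega(s)=2\tilde r\log(1+s/\tilde G)$ with $\tilde r,\tilde G>0$. If $\|\varphi-\varphi'\|\le\tilde r$, then \eqref{Freg} gives $\|g\|-\|g'\|\le\frac12(\tilde G+\|g\|)$, that is, $\|g\|\le2\|g'\|+\tilde G$. By \eqref{comp}, $f$ is HI$(2\sqrt m,\tilde G,\tilde r)$.

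It remains to choose $K$ and $m$, verify \eqref{hyp} in case 3), rescale, and apply Lemma \ref{lem:hard}. This is done in the Appendix.
\end{proof}

Parts 1) and 2) match Theorems \ref{thm:acc} and \ref{thm:lin} up to absolute constants. For $\kappa<192$ the matching bound follows from the classical one for smooth strongly convex functions, provided $\kappa$ is bounded away from $1$ \cite{NY}. Every $G$-Lipschitz convex function is HI$(M,G,r)$, so the classical bound $\Omega(G^2D^2/\epsilon^2)$ of \cite{NY} also holds for that class. In the range of part 3) we have $M^2\le(M^2D/r)^{2/3}$. Hence \eqref{total} is optimal there up to the factor $\Lambda^{2/3}\log(\Delta_0/\epsilon)$.

\section{Constrained minimization under restricted smoothness}\label{sc:con}

The results above depend on the absence of constraints. If $\psi$ is convex and $G$-Lipschitz, then $f(x,\tau)=G\tau+\psi(x)$ is CLS$(\sqrt2,L)$ for every $L>0$. Minimizing it subject to $\tau=0$ is a general nonsmooth problem. The stronger condition RLG loses less, because convexity spreads its regularity from the gradient direction to all directions. Related H\"older estimates occur for eikonal equations with nonsmooth data \cite{CC}. In this section $f$ need not have an unconstrained minimizer.

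\begin{lemma}\label{lem:holder}
If $f$ is convex and RLG$(R)$, then for all $x$ and $u$,
\[
\|\nabla f(x)-\nabla f(u)\|^2\le12R\max\{\|\nabla f(x)\|,\|\nabla f(u)\|\}\,\|x-u\|.
\]
\end{lemma}

\begin{proof}
Let $G$ be the maximum on the right, and assume $d=\nabla f(x)-\nabla f(u)\ne0$. Put $s=\|d\|/(4RG)\le1/(2R)$. By RLG, the gradients at $x-s\nabla f(x)$ and $u-s\nabla f(u)$ differ by $d+e$, where $\|e\|\le2RsG=\|d\|/2$. Monotonicity of $\nabla f$ gives $\ip{d+e}{x-u-sd}\ge0$. Hence $\frac s2\|d\|^2\le\frac32\|d\|\|x-u\|$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:con}
Consider minimizing a convex RLG$(R)$ function $f$ over a known closed convex set $X$ of diameter at most $2D$, where $\|\nabla f\|\le G$ on $X$. Given $R$ and $G$, accuracy $\epsilon$ can be reached with $O(1+(RGD^3/\epsilon^2)^{2/5})$ calls. For $G=2RD$ this is $O(1+(RD^2/\epsilon)^{4/5})$, and the order is optimal. Precisely, if $n\ge2N+3$ and $X$ is a ball of radius $D$ in a hyperplane, then every deterministic method making $N$ calls has error at least $RD^2/(6(N+1)^{5/4})$ on some such $f$.
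\end{theorem}

\begin{proof}
Suppose that $\|\nabla f(x)-\nabla f(u)\|\le H\|x-u\|^\alpha$ on $X$, with $H$ and $\alpha$ known. Then accuracy $\epsilon$ is attainable with $O(1+(HD^{1+\alpha}/\epsilon)^{2/(1+3\alpha)})$ calls \cite{NN,DGN}. Lemma \ref{lem:holder} provides $\alpha=\frac12$ and $H=\sqrt{12RG}$, which gives the upper bound.

For the lower bound, let $X=\{(x,\tau):\|x\|\le D,\ \tau=0\}$ and
\[
h=\frac D{2(N+1)^{3/2}},\qquad S=\frac{RD}{\sqrt8\,(N+1)^{3/4}},\qquad\psi_0(x)=S\max_{1\le i\le N+1}(\ip{v_i}x-ih),
\]
with orthonormal $v_i$. Let $\psi$ be the Moreau envelope of $\psi_0$ with parameter $h/(4S)$, and set $f(x,\tau)=RD\tau+\psi(x)$.

We have $\|\nabla\psi\|\le S\le RD$, so $\|\nabla f\|\le2RD$. Also $\nabla\psi$ is $(4S/h)$-Lipschitz. Along any gradient step of $f$, the variable $x$ moves by at most $S/(RD)$ times the distance travelled. Since $(4S/h)\cdot S/(RD)=R$, the function $f$ is RLG$(R)$.

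Choose $v_\ell$ orthogonal to the first $\ell$ queries and to the earlier $v_i$, as in Lemma \ref{lem:hard}. The proximal point lies within $h/4$ of query $\ell$. In that ball the pieces with $i>\ell$ lie strictly below piece $\ell$, so the answer depends only on $v_1,\dots,v_\ell$. At the output, $\psi\ge\psi_0-Sh/8\ge-S(N+1)h-Sh/8$. At the feasible point $-D\sum_iv_i/\sqrt{N+1}$, we have $\psi\le-SD/\sqrt{N+1}-Sh$. The error is therefore at least $SD/(2\sqrt{N+1})\ge RD^2/(6(N+1)^{5/4})$.
\end{proof}

\section{Conclusions}\label{sc:end}

For unconstrained convex problems, the accelerated rates hold whenever a sufficient-decrease step exists at every point, even if the gradient is discontinuous and gives no descent direction. What they use is a comparison between the norms of subgradients at different points. The factor $M$ lost in that comparison enters the optimal complexity linearly, until acceleration disappears. With constraints, the restricted Lipschitz condition of \cite{ZY} gives the exponent $4/5$ in place of $1/2$.

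Our methods need the constants of the class as input, and we do not know whether the same bounds hold without them. The lower bounds cover deterministic methods only. The logarithmic gap between \eqref{total} and part 3) of Theorem \ref{thm:low} also remains open.

\section*{Appendix}

We complete the proof of Theorem \ref{thm:low}. Replacing $f$ by $\chi f(\cdot/\xi)$ leaves $M$ unchanged. It multiplies distances by $\xi$, values by $\chi$, subgradients by $\chi/\xi$, and both $L$ and $\nu$ by $\chi/\xi^2$. In every case below, $m\le M^2$.

\textbf{Case 1).} Take $m=\min\{\lfloor M^2\rfloor,N\}$ and $K=4\lceil N/m\rceil\le8N/m$. Lemma \ref{lem:hard} gives an error of at least $0.4K/e\ge K/7$. The Lipschitz parameter is $3K^2$ and the squared distance is at most $Km/2$. After rescaling these to $L$ and $D^2$, the error is at least
\[
\frac{LD^2}{10.5K^2m}\ge\frac{LD^2m}{672N^2}\ge\frac{LD^2\min\{M^2,N\}}{1344N^2}.
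\]

\textbf{Case 2).} Take $m=\min\{\lfloor M^2\rfloor,\lfloor\kappa/192\rfloor\}$ and $K=\lfloor\sqrt{\kappa/(12m)}\rfloor\ge4$. The instance has condition number $12K^2m\le\kappa$, so it can be rescaled to be CLS$(M,L)$ and RSI$(\nu)$. Since $m\ge\min\{M^2,\kappa\}/384$,
\[
Km\ge0.8\sqrt{\kappa m/12}\ge\min\{M\sqrt\kappa,\kappa\}/85.
\]
Lemma \ref{lem:hard} gives $f(\bar x)\ge0.8f(0)e^{-4N/(Km)}$, which implies the claim.

\textbf{Case 3).} Put $A=D/(\Lambda r)\ge32M$. Take $m=\lfloor M^2/4\rfloor\ge M^2/8$ and $K=4\lfloor(A/(64\sqrt m))^{2/3}\rfloor\ge4$. Then
\[
8K^{3/2}\sqrt m\le A,\qquad Km/4\ge(M^2A)^{2/3}/128\ge N.
\]
In particular $c_b\ge e^{-1/2}$ for all $b\le B$. Set
\[
\xi=D/\sqrt{Km/2},\qquad\chi=8\epsilon/K,\qquad\tilde r=r/\xi,\qquad\tilde G=G\xi/\chi.
\]
Since $\sqrt{Km}\le A/32$ and $\Lambda\ge1$, we have $K/\tilde G\le6\epsilon\sqrt{Km}/(GD)\le\epsilon/(Gr)$. Therefore
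\[
\omega(Kc_b)\le2\tilde r\Lambda=\frac{\sqrt{2Km}}A\le\frac{\sqrt2}{8K}\le\frac{c_b}{3K},
\]
which is \eqref{hyp}. The rescaled function is HI$(M,G,r)$ because $2\sqrt m\le M$. By Lemma \ref{lem:hard}, its initial distance is at most $D$, its initial gap is at most $\chi K/2=4\epsilon$, and the error is at least $\chi K/7>\epsilon$.

\end{document}
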